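# ON THE NUMBER OF PROJECTIONS IN DISTRIBUTED STOCHASTIC OPTIMIZATION WHEN CONVEXITY HOLDS ONLY ON THE FEASIBLE SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of agents that minimize the average of $L$-Lipschitz functions under a common convex inequality constraint. Methods that save projections typically evaluate gradients at infeasible points and rely on convexity there. We require only that the average be $\sigma$-strongly convex on the feasible set, and that the individual functions be $\mu$-weakly convex. We give a consensus algorithm that projects once and converges at the rate $O(1/T)$, with a constant independent of $\mu$. We then determine how many projections are needed for accuracy $\varepsilon$ when evaluations of the constraint are scarce. The answer, over all randomized methods, is $\Theta(\min\{q,\sqrt q\,(1+\mu/\sigma)^{1/4}\})$, where $q=L^2/(\sigma\varepsilon)$. Without strong convexity it is $\Theta(\varepsilon^{-5/4})$ for every fixed $\mu>0$. For small $\varepsilon$, a projection budget below this threshold is no more useful than a single projection, up to a constant factor.

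**Key words.** distributed optimization, inequality constraint, weak convexity, projection complexity, lower bound

**AMS subject classifications.** 90C25, 90C60, 93A14

## 1. Introduction

Consensus-based subgradient methods let a network minimize a sum of private functions [11]. For convex nonsmooth functions their optimal rates are known, even over time-varying graphs [7]. When the agents share a constraint, however, the projection onto the feasible set $\mathcal X$ may cost more than the rest of an iteration.

Two approaches reduce this cost. The first uses gradients of a function $g$ with $\mathcal X=\{g\le0\}$. Mahdavi et al. [9] showed that one final projection is then enough. Yuan, Ho, and Hong [20] carried this idea to networks and obtained the rate $O(\ln T/T)$, and Yang, Lin, and Zhang [19] obtained $O(1/T)$ for a single agent. The second approach does without $g$ and projects infrequently. Thekumparampil et al. [16] reduced the number of projections for nonsmooth convex problems from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-1})$, and Asi et al. [2] gave another method with this bound.

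All of these results assume convexity on a set larger than $\mathcal X$. The projected gradient method needs no such assumption, and convex programs need not satisfy it. For example, $\operatorname{tr}Z^3$ is convex on the positive semidefinite cone but not around it, and evaluating its natural convex extension amounts to projecting onto the cone. Methods that keep their queries feasible [6, 10] avoid the difficulty, but depend on an inscribed ball or a quantitative Slater margin. The one-projection method of [5] allows weakly convex objectives, but seeks stationary points. The authors of [20] also asked whether their assumption that every local function is strongly convex can be relaxed.

We assume convexity only of the average objective and only on $\mathcal X$, and answer two questions. (i) Does one projection still suffice? (ii) How many projections are needed if fewer evaluations of $g$ are available? Let $\kappa$ be the condition number of $g$ defined in section 2, and put

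$$
q=\frac{L^2}{\sigma\varepsilon},\qquad k=\sqrt{1+\mu/\sigma},\qquad K^*=\min\{q,\sqrt{qk}\},\qquad M^*=\kappa^2q\ln(2+k/q).\tag{1.1}
$$

The contributions are the following.

- One projection suffices for the rate $O(L^2/(\sigma T))$, using $O(\kappa^2T\ln(2+k^2/T))$ evaluations of $g$ (Theorem 3.2). This answers the question of [20] under the network assumption of that paper.
- With no evaluations of $g$, $O(K^*)$ projections suffice (Theorem 3.5).
- Every randomized method that uses $K$ projections and $M$ evaluations of $g$ must satisfy $K/K^*+M/M^*\ge c$, however many gradients of the objective it sees (Theorem 4.1).

The projection threshold is therefore sharp for all $\mu$. The bound on $M$ is sharp when $\mu\le L^2/\varepsilon$ and when $\mu\ge\sigma q^3$. Between these ranges, a gap of $O(\ln q)$ remains.

Section 2 states the problem. Section 3 gives the algorithms, and section 4 gives the lower bound and treats non-strongly convex problems. Section 5 concludes. The lemmas are proved in the appendices.

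*Notation and terminology.* Norms are Euclidean, $\Pi_S$ is the projection onto $S$, $[a]_+=\max(a,0)$, and $\operatorname{avg}=\frac1N\sum_{i=1}^N$. The letters $C,c$ denote positive absolute constants that may change from line to line. A function $f$ is $\mu$-weakly convex if $f+\frac\mu2\|\cdot\|^2$ is convex. Its subgradients $\xi\in\partial f(x)$ satisfy $f(y)\ge f(x)+\langle\xi,y-x\rangle-\frac\mu2\|y-x\|^2$.

## 2. Problem setting and assumptions

A network of $N$ nodes is to solve

$$
\text{minimize } f(x)=\operatorname{avg}f^i(x)\quad\text{subject to } x\in\mathcal X=\{x\in\mathbb R^d:g(x)\le0\}.\tag{2.1}
$$

Here $g:\mathbb R^d\to\mathbb R$ is convex, $\mathcal X\subseteq\mathcal B=\{\|x\|\le R\}$, and the nodes share a point $x_0\in\mathcal X$. We write $x^*$ for a solution and $f^*=f(x^*)$.

At any $x\in\mathcal B$, node $i$ can draw a *sample* $\tilde\nabla f^i(x)$. This is a subgradient plus a noise that has, given the past, mean zero and second moment at most $L^2$. A larger variance can be reduced to this one by averaging samples, which affects no other cost.

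The feasible set is accessed in two ways. A *constraint call* returns $g(x)$ and a subgradient of $g$ at $x\in\mathcal B$. A *projection* returns $\Pi_{\mathcal X}(x)$ for $x\in\mathbb R^d$. Calls of the same kind made simultaneously count as one.

**Assumption 1.** The weight matrices $W(t)$ are doubly stochastic. Diagonal entries and entries of active links are at least $\nu>0$, and all others vanish. The links active in each period $\{sB+1,\dots,(s+1)B\}$ form a strongly connected graph.

**Assumption 2.** The function $g$ is negative somewhere. Its subgradients have norm at most $L_g$ on $\mathcal B$, and at least $\rho>0$ wherever $g=0$. We set $\kappa=L_g/\rho$.

**Assumption 3.** Each $f^i$ is $L$-Lipschitz and $\mu$-weakly convex on an open convex set containing $\mathcal B$.

**Assumption 4.** The function $f-\frac\sigma2\|\cdot\|^2$ is convex on $\mathcal X$, where $\sigma>0$.

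**Remark 1.** Assumptions 1 and 2 are those of [20]. Assumptions 3 and 4 replace strong convexity of every $f^i$ on $\mathcal B$. We use two consequences:

$$
[g(x)]_+\ge\rho\operatorname{dist}(x,\mathcal X),\qquad \operatorname{diam}\mathcal X\le4L/\sigma.\tag{2.2}
$$

The first holds because, for $x\notin\mathcal X$, the vector $x-\Pi_{\mathcal X}x$ is a positive multiple of a subgradient of $g$ at $\Pi_{\mathcal X}x$; see [9, 19]. The second follows by comparing strong convexity with the Lipschitz bound at the midpoint of a segment.

**Remark 2.** Under Assumption 1, the entries of $W(t+s)\cdots W(t)$ converge geometrically to $1/N$, uniformly in $t$ [20, Lemma A.1]. Fix $\tau$ so that every product of $\tau$ consecutive matrices is within $1/(2\sqrt N)$ of $\mathbf 1\mathbf 1^\top/N$ in spectral norm. For $\vartheta<1$, let $\mathcal M_\vartheta$ denote $\tau\lceil\log_2(1/\vartheta)\rceil$ consensus rounds. Applied to vectors $y=(y^i)$, it preserves their mean and leaves each node within $\vartheta\operatorname{dev}(y)$ of that mean, where

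$$\operatorname{dev}(y)^2=\operatorname{avg}\|y^i-\operatorname{avg}y\|^2 .$$

The nodes can also compute an exact average by relaying their vectors for $NB$ rounds.

## 3. The algorithms and convergence results

### 3.1. A distributed algorithm with one projection

We approach feasibility by Polyak steps [15]. The *restoration* $\mathcal R_r(y)$ first replaces $y$ by $\Pi_{\mathcal B}y$. Then, while $g(y)>\rho r$, it replaces $y$ by $\Pi_{\mathcal B}[y-g(y)\xi/L_g^2]$, where $\xi\in\partial g(y)$. Each node applies it to its own vector. Put

$$
\alpha_t=\frac2{t+1},\quad \beta_t=\frac4{\sigma(t+1)},\quad r_t=\frac L{\sigma t},\quad \zeta_t=\frac{r_t}{t+k^2},\quad \vartheta_t=\frac t{8(t+k^2)} .
$$

> **Algorithm 1.** Averaged stochastic gradient algorithm with restoration.
>
> **Input:** $x_0^i=v_1^i=x_0$.
>
> **Iteration** ($t=1,\dots,T$):
> 1. $x_t=\mathcal M_{\vartheta_t}\,\mathcal R_{\zeta_t}\big((1-\alpha_t)x_{t-1}+\alpha_tv_t\big)$
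> 2. $h_t^i=\tilde\nabla f^i(x_t^i)+\frac\sigma2(v_t^i-x_t^i)$
> 3. $v_{t+1}=\mathcal R_{r_{t+1}}\,\mathcal M_{1/8}(v_t-\beta_th_t)$
>
> **Output:** $\hat x^i=\Pi_{\mathcal X}(x_T^i)$.

**Remark 3.** Evaluating gradients at a running average is due to [14, 4]. Here it has a different purpose. The points $v_t^i$ violate feasibility and consensus by about $1/t$, but they enter $x_t^i$ with weight about $1/t$. The query points can therefore be kept within $O(1/t^2)$ of a common feasible point at constant cost per iteration.

**Lemma 3.1.** *The point $y'=\mathcal R_r(y)$ lies in $\mathcal B$ and within $r$ of $\mathcal X$. It satisfies $\|y'-x\|\le\|y-x\|$ for all $x\in\mathcal X$, and $\|y'-y\|\le2\operatorname{dist}(y,\mathcal X)$. Computing it takes at most $C\kappa^2\ln(2+\operatorname{dist}(y,\mathcal X)/r)$ constraint calls.*

**Theorem 3.2.** *Under Assumptions 1–4, for every node $i$ and every $T\ge1$,*

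$$
\mathbf E f(\hat x^i)-f^*\le\frac{CL^2}{\sigma T}.
$$

*Algorithm 1 uses one projection, $T$ samples per node, at most $C\tau T\ln(2+k^2/T)$ consensus rounds, and at most $C\kappa^2T\ln(2+k^2/T)$ constraint calls in expectation.*

Two more lemmas are needed. The first converts subgradients taken near $\mathcal X$ into an inequality that holds on all of $\mathcal X$.

**Lemma 3.3.** *Let $\bar x,u\in\mathcal X$, $x^i\in\mathcal B$ and $\xi^i\in\partial f^i(x^i)$. Put $\bar\xi=\operatorname{avg}\xi^i$, $e^2=\operatorname{avg}\|x^i-\bar x\|^2$ and $\eta=2Le+\mu e^2$. For every $s\in(0,1]$,*

$$
f(u)-f(\bar x)\ge\langle\bar\xi,u-\bar x\rangle+\sigma\big(\tfrac12-k^2s\big)\|u-\bar x\|^2-\eta/s .
$$

For the second, write $\bar v_t=\operatorname{avg}v_t^i$, $\bar x_t=\Pi_{\mathcal X}(\operatorname{avg}x_t^i)$ and $d_t=\frac{t-1}2(\bar x_t-\bar x_{t-1})$.

**Lemma 3.4.** *All $x_t^i$ and $v_t^i$ lie within $L/\sigma$ of $\mathcal X$, and*

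$$
\mathbf E\|h_t^i\|^2\le CL^2,\quad \mathbf E\operatorname{dev}(v_t)^2\le Cr_t^2,\quad \mathbf E\|x_t^i-\bar x_t\|^2\le C\zeta_t^2,\quad \|d_t-(\bar v_t-\bar x_t)\|\le Cr_t .
$$

*Iteration $t$ uses at most $C\kappa^2\ln(2+k^2/t)$ constraint calls in expectation.*

These three lemmas are proved in Appendix A.

*Proof of Theorem 3.2.* Let $\xi_t^i$ be the conditional mean of $\tilde\nabla f^i(x_t^i)$, and let $\bar\xi_t=\operatorname{avg}\xi_t^i$. We bound

$$
Z_t=\langle\bar\xi_t,\bar v_t-x^*\rangle+\tfrac\sigma4\|\bar v_t-\bar x_t\|^2-\tfrac\sigma4\|\bar x_t-x^*\|^2
$$

from above and from below.

(i) Put $V_t=\mathbf E\operatorname{avg}\|v_t^i-x^*\|^2$. Neither consensus nor restoration increases this quantity, so

$$
V_{t+1}\le V_t-2\beta_t\,\mathbf E\operatorname{avg}\big\langle\xi_t^i+\tfrac\sigma2(v_t^i-x_t^i),\,v_t^i-x^*\big\rangle+C\beta_t^2L^2 .
$$

Use the identity $2\langle v-x,v-x^*\rangle=\|v-x^*\|^2+\|v-x\|^2-\|x-x^*\|^2$. In all terms except $\|v_t^i-x^*\|^2$, replace $v_t^i,x_t^i$ by $\bar v_t,\bar x_t$. By Lemma 3.4 and (2.2), this changes the expected inner product by at most $CLr_t$. Thus

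$$
V_{t+1}\le\frac{t-1}{t+1}V_t-2\beta_t\mathbf EZ_t+C\beta_tLr_t .
$$

Multiplying by $t(t+1)$ and summing gives

$$
\sum_{t=1}^Tt\,\mathbf EZ_t\le CTL^2/\sigma.\tag{3.1}
$$

(ii) Let $\delta_t=f(\bar x_t)-f^*$, and let $\eta_t$ be the quantity $\eta$ of Lemma 3.3 for the points $x_t^i$ and $\bar x_t$. Since $\mu\zeta_t\le L$, Lemma 3.4 gives $(t+k^2)\mathbf E\eta_t\le CLr_t$. Lemma 3.3 with $u=x^*$ and $s=1/(4k^2)$ yields

$$
\langle\bar\xi_t,\bar x_t-x^*\rangle-\tfrac\sigma4\|\bar x_t-x^*\|^2\ge\delta_t-4k^2\eta_t .
$$

For $t\ge2$, apply it also with $u=\bar x_{t-1}$ and $s=\min\{1,(t-1)/(8k^2)\}$, and multiply by $(t-1)/2$:

$$
\langle\bar\xi_t,d_t\rangle+\tfrac\sigma4\|d_t\|^2\ge\tfrac{t-1}2(\delta_t-\delta_{t-1})-(t+4k^2)\eta_t .
$$

For $t=1$ this inequality is trivial. Add the two inequalities and replace $d_t$ by $\bar v_t-\bar x_t$, at a cost of $CLr_t$. We obtain

$$
\mathbf EZ_t\ge\tfrac{t+1}2\mathbf E\delta_t-\tfrac{t-1}2\mathbf E\delta_{t-1}-CLr_t .
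$$

After multiplication by $t$ the terms in $\delta$ telescope, and (3.1) gives $\mathbf E\delta_T\le CL^2/(\sigma T)$. Since $\|\hat x^i-\bar x_T\|\le\|x_T^i-\bar x_T\|$, Lemma 3.4 gives the stated rate. The costs follow from $\sum_{t\le T}\ln(2+k^2/t)\le T\ln(2+k^2/T)+T$. ∎

### 3.2. An algorithm with the optimal number of projections

We now make no constraint calls, and we use exact network averages. Put $\lambda=\mu+\sigma=\sigma k^2$ and

$$
\Phi(y)=\min_{x\in\mathcal X}\big\{f(x)+\tfrac\lambda2\|x-y\|^2\big\},
$$

with minimizer $p(y)$. This is the Moreau envelope of a closed $\sigma$-strongly convex function, namely $f$ extended by $+\infty$ outside $\mathcal X$. Hence $\nabla\Phi(y)=\lambda(y-p(y))$ and $\min\Phi=\Phi(x^*)=f^*$. Moreover, $\Phi$ is strongly convex with modulus $\sigma\lambda/(\sigma+\lambda)\ge\sigma/2$.

For $y\in\mathcal X$, the functions $\phi^i=f^i+\frac\lambda2\|\cdot-y\|^2$ are convex on $\mathcal B$. Let $\phi=\operatorname{avg}\phi^i$ and $\mathcal Y=\{x\in\mathcal B:\|x-y\|\le L/\lambda\}$, an intersection of two balls. We generate points $p_0=y,p_1,p_2,\ldots\in\mathcal X$ by the alternating direction method with inexact local steps, in the manner of communication sliding [8].

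> **Stage $j\ge1$.** Set $n=2^{j+2}$, $a=\lambda n/16$, $z_1=p_{j-1}$, $w_1^i=0$ and $u^i=\Pi_{\mathcal Y}z_1$. For $t=1,\dots,n$:
> 1. Node $i$ performs $n$ times the update
> $$u^i\leftarrow\Pi_{\mathcal Y}\Big[\frac{nu^i+z_t}{n+1}-\frac{\tilde\nabla\phi^i(u^i)+w_t^i}{a(n+1)}\Big],$$
> and lets $\hat u_t^i$ be the mean of the $n$ new points.
> 2. Set $z_{t+1}=\Pi_{\mathcal X}[\operatorname{avg}(\hat u_t^i+w_t^i/a)]$ and $w_{t+1}^i=w_t^i+a(\hat u_t^i-z_{t+1})$.
>
> Return $p_j=(z_2+\dots+z_{n+1})/n$.

We reduce the bias of these points by randomizing the number of stages, following [3, 2]. Let $\ell=\lceil\log_4(2k)\rceil$. Draw a common independent $I\in\{0,\dots,\ell\}$ with $\mathbf P(I=i)=i^24^{-i}$ for $1\le i\le\ell$. These probabilities sum to at most $20/27$, and $I=0$ otherwise. Define

$$
\hat p_b(y)=\begin{cases}p_b+4^II^{-2}(p_{b+I}-p_{b+I-1}),&I\ge1,\\ p_b,&I=0.\end{cases}
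$$

> **Algorithm 2.** Accelerated proximal algorithm, with $\gamma=1/(2k)$.
> 1. Run Algorithm 1 for $\lceil\min(k,q)\rceil$ iterations, with $\Pi_{\mathcal X}$ in place of $\mathcal R$ and exact averaging in place of $\mathcal M$. Call the result $x$ and set $v=x$. If $k\ge q$, output $x$ and stop.
> 2. For $b=1,\dots,b^*=\lceil\log_4(q/k)\rceil$, repeat $\lceil12k\rceil$ times:
> $$y=\frac{x+\gamma v}{1+\gamma},\quad \hat p=\hat p_b(y),\quad x\leftarrow\Pi_{\mathcal X}\hat p,\quad v\leftarrow\Pi_{\mathcal X}\Big[(1-\gamma)v+\gamma y+\frac{\hat p-y}\gamma\Big].$$
> 3. Output the point $p_{b^*}$ computed with $y=x$.

**Theorem 3.5.** *Let Assumptions 1, 3 and 4 hold, and let $q\ge1$. The output $\hat x\in\mathcal X$ of Algorithm 2 satisfies $\mathbf Ef(\hat x)-f^*\le C\varepsilon$. In expectation, the algorithm uses at most $CK^*$ projections and $Cq\ln^3(2\min(k,q))$ samples per node.*

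The proof uses two lemmas, proved in Appendix B.

**Lemma 3.6.** *For $j\ge0$,*

$$\tfrac\lambda2\mathbf E\|p_j-p(y)\|^2\le\mathbf E\phi(p_j)-\Phi(y)\le CL^2/(\lambda4^j).$$

**Lemma 3.7.** *The error $e=\hat p_b(y)-p(y)$ satisfies*

$$\mathbf E\|e\|^2+\gamma^{-1}\|\mathbf Ee\|^2\le CL^2/(\lambda^24^b).$$

*In expectation, $\hat p_b(y)$ costs at most $C2^b$ projections and $C4^b\ell^3$ samples per node.*

*Proof of Theorem 3.5.* The map $\Pi_{\mathcal X}$ has all the geometric properties listed in Lemma 3.1. By the proof of Theorem 3.2, step 1 therefore gives $\mathbf Ef(x)-f^*\le CL^2/(\sigma\min(k,q))$. This settles the case $k\ge q$.

Let $k<q$, and consider Nesterov's potential [13],

$$\mathcal E=\Phi(x)-f^*+\tfrac{\lambda\gamma^2}2\|v-x^*\|^2 .$$

After step 1 we have $\mathbf E\mathcal E\le CL^2/(\sigma k)$, by strong convexity and because $\Phi\le f$ on $\mathcal X$.

Fix an iteration of step 2. Put $p=p(y)$ and $v^\circ=(1-\gamma)v+\gamma y+(p-y)/\gamma$. Since $\gamma(v-y)=y-x$,

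$$
\begin{aligned}
\tfrac{\lambda\gamma^2}2\|v^\circ-x^*\|^2\le{}&\tfrac{\lambda\gamma^2}2\big[(1-\gamma)\|v-x^*\|^2+\gamma\|y-x^*\|^2\big]+\tfrac\lambda2\|p-y\|^2\\
&-\langle\nabla\Phi(y),(1-\gamma)(y-x)+\gamma(y-x^*)\rangle .
\end{aligned}
$$

The function $\Phi$ is $\lambda\gamma^2$-strongly convex, and $\Phi(y)=f(p)+\frac\lambda2\|p-y\|^2$. It follows that

$$
f(p)-f^*+\tfrac{\lambda\gamma^2}2\|v^\circ-x^*\|^2\le(1-\gamma)\mathcal E .
$$

The new points $x^+,v^+$ satisfy $\Phi(x^+)\le f(p)+\frac\lambda2\|e\|^2$ and $\|v^+-x^*\|\le\|v^\circ-x^*+e/\gamma\|$. Take conditional expectations and apply Young's inequality to the cross term. Since $f(p)\ge f^*$, Lemma 3.7 gives

$$
\mathbf E\mathcal E^+\le(1+\tfrac\gamma2)(1-\gamma)\mathcal E+\lambda\mathbf E\|e\|^2+\tfrac\lambda\gamma\|\mathbf Ee\|^2\le(1-\tfrac\gamma2)\mathcal E+\frac{CL^2}{\lambda4^b}.
$$

The iterations with a given $b$ thus multiply the expected potential by at most $1/8$ and add at most $CL^2/(\sigma k4^b)$. By induction on $b$, the final potential has expectation at most $CL^2/(\sigma k4^{b^*})\le C\varepsilon$. Since $f\le\phi$, Lemma 3.6 gives $\mathbf Ef(\hat x)\le\mathbf E\Phi(x)+C\varepsilon\le f^*+C\varepsilon$.

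Summing the costs in Lemma 3.7 gives $Ck2^{b^*}\le C\sqrt{qk}$ projections and $Ck4^{b^*}\ell^3\le Cq\ell^3$ samples. ∎

**Remark 4.** In [16, 2] the proximal subproblems do not involve $\mathcal X$ and so need no projections. That option is unavailable here, because the envelope of $f$ itself need not be convex. Our subproblems include the constraint. Their projection cost doubles from stage to stage while their mean squared error falls by a factor of four. Removing the bias therefore costs only a constant factor in projections.

## 4. Optimality of the algorithms

### 4.1. The lower bound

A *method* is any randomized procedure that makes adaptive batches of calls, each batch to one oracle, and then outputs a point of $\mathcal B$. Communication is free, so distributed algorithms are included. We count the batches of projections and of constraint calls. The total number of individual calls may be any finite number that does not depend on $d$.

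**Theorem 4.1.** *Let $\mu\ge0$, $q\ge2700$, $\kappa\ge12$ and $R\ge4\sqrt{\varepsilon/\sigma}$. Suppose that, on every instance satisfying Assumptions 2–4 in every dimension, a method returns $\hat x\in\mathcal X$ with $\mathbf Ef(\hat x)-f^*\le\varepsilon$. Suppose it uses at most $K$ projections and $M$ constraint calls in expectation. Then*

$$
\frac K{K^*}+\frac M{M^*}\ge c .
$$

*This holds even if all the $f^i$ are equal and their values and subgradients are returned exactly.*

The hard instance consists of blocks. Each block passes a signal from an input $z$ to an output $o$, through links enforced alternately by the objective and by the constraint. A small concave cap hides the next block until the signal has arrived. At a feasible point, a block whose signal has not arrived has a larger value than this cap. The caps therefore never affect $f$ on $\mathcal X$.

Fix integers $J,n,h\ge1$ and $S\ge0$. Let $\omega=2^{-S}/8$, $\theta\in(0,\omega]$ and $R_0=8J^{3/2}$. Each block $j=0,\dots,J-1$ has its own ordered list of variables

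$$
z,\ t,\ u_1,Y_1,\ u_2,Y_2,\ \dots,\ u_n,Y_n,\ u_{n+1},\ Y_{n+1},Y_{n+2},\dots,Y_{n+S},
$$

and the blocks are listed one after another. Here $Y_r=(Y_{r,1},Y_{r,2},\dots)$ is a list of $nh$ variables if $r\le n$, and of $h$ variables if $r>n$. We call these variables *wires*. Let $v_r$ be the last wire of $Y_r$, and put

$$v_0=z,\qquad w_0=u_{n+1},\qquad w_s=v_{n+s}\ \ (1\le s\le S),\qquad o=w_S .$$

Each variable is a linear form $a\langle e,x\rangle$. The directions $e$ of all the variables are orthonormal, and the scales $a$ are as follows.

| Variable | Scale |
|---|---|
| $z,w_0,\dots,w_S$ | $1$ |
| $t$ | $n$ |
| $u_r,v_r$ with $1\le r\le n$ | $\sqrt n$ |
| other wires of $Y_r$ with $r\le n$ | $n\sqrt h$ |
| other wires of $Y_r$ with $r>n$ | $\sqrt h$ |

In each block define

$$
\begin{aligned}
\underline Y_r&=\min_s\,(Y_{r,s}+2s\theta),\\
A&=[t-\theta]_++\sum_{r=0}^n[v_r-u_{r+1}-2\theta]_+,\\
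P_r&=\sum_{i=1}^{r-1}(u_i-v_i-2nh\theta)+u_r-\underline Y_r\qquad(1\le r\le n),\\
G_0&=\tfrac1n\big[\max_rP_r-t-\theta\big]_+,\qquad G_s=\big[\tfrac12w_{s-1}-\underline Y_{n+s}\big]_+\quad(1\le s\le S).
\end{aligned}
$$

Let $G(x)$ be the vector of all the $G_s$, $0\le s\le S$, of all blocks. Write $A_j,z_j,o_j$ for the quantities of block $j$. For $1\le j<J$ define the *cap*

$$
\Gamma_j=\omega-j-\omega^{-1}\operatorname{dist}\big((z_j,o_{j-1}),[-\theta,\theta]^2\big)^2 .
$$

Let $H(x)=\|x\|^2/(54J^2)$ for $\|x\|\le R_0$, continued linearly in $\|x\|$ with matching slope. The instance is

$$
\begin{gathered}
F=\max\Big\{\max_{0\le j<J}(A_j-z_j-j),\ \max_{1\le j<J}\Gamma_j\Big\},\\
f=F+H,\qquad g=\max\{3\|G\|-\theta,\ \|x\|-R_0\},\qquad x_0=0.
\end{gathered}\tag{4.1}
$$

**Lemma 4.2.** *If $\theta$ is small enough in terms of $n,h,S$, the following hold.*

*(a) The function $f$ is $5n$-Lipschitz and $(2/\omega)$-weakly convex on $\mathbb R^d$, and convex if $J=1$. On $\mathcal X$ it is $1/(27J^2)$-strongly convex.*

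*(b) We have $g(0)<0$, and Assumption 2 holds with $L_g=6\sqrt h$ and $\rho=1/2$.*

*(c) If $x\in\mathcal X$ and $|o_{J-1}|\le\theta$, then $f(x)-f^*\ge J$.*

There are $m=Jh(n^2+S)$ wires, which we number in order. A *run* is a maximal sequence of consecutive variables that are wires. A variable is *small* if its absolute value is less than $\theta$.

**Lemma 4.3.** *Let $0\le p<m$.*

*(a) Suppose that wire $p+1$ and all later variables are small. Setting all of them to zero does not change $F$. Setting only those after wire $p+1$ to zero does not change $G$.*

*(b) Let $\bar p$ be the last wire of the run containing wire $p+1$. Setting the variables after wire $\bar p$ to zero never increases $\|G\|$, and does not change $\|G\|$ if they are small.*

Both lemmas are proved in Appendix C.

*Proof of Theorem 4.1.* We first bound the progress of a method on (4.1), and then choose the parameters.

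(i) Choose the directions uniformly at random. The oracles for $f$ and $g$ return the value and the subgradient of least norm. Their answers depend only on the function near the query.

Consider a simulated execution with a counter $p$, initially zero. While $p<m$, it answers batches as follows.

- Objective calls use $F$ with wire $p+1$ and all later variables set to zero. The counter is unchanged.
- Constraint calls use $G$ with the variables after wire $p+1$ set to zero. Then $p$ increases by one.
- Projections are made onto the set $\mathcal X_p$ obtained from $\mathcal X$ by setting, in $G$, the variables after wire $\bar p$ to zero. Then $p$ becomes $\bar p$.

By induction, the simulated history depends only on the coins of the method and on the directions of the variables preceding wire $p+1$.

Call the simulation *good* if two conditions hold as long as $p<m$. First, wire $p+1$ and all later variables are small at each query to $f$ or $g$, and at the output. Second, the variables after wire $\bar p$ are small at each answer to a projection.

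Each of these points lies in a fixed ball and is determined by the coins and by directions earlier than the tested ones. Conditionally, a tested direction is uniform on the unit sphere of a subspace whose codimension is bounded independently of $d$. The second moment of a tested variable therefore tends to zero as $d\to\infty$, uniformly over the tests. The number of tests is bounded. By Chebyshev's inequality, the simulation is good with probability at least $3/4$ when $d$ is large.

A good simulation agrees with the real execution while $p<m$. For calls to $f$ and $g$ this follows from Lemma 4.3(a), since smallness is an open condition. For projections, Lemma 4.3(b) shows that $\mathcal X\subseteq\mathcal X_p$ and that the simulated answer belongs to $\mathcal X$. That answer is therefore the projection onto $\mathcal X$.

Suppose that $n=1$ or $S\le1$. A run has $nh$ or $Sh$ wires, and so it has at most $m/(nJ)$ wires. If

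$$
\frac K{nJ}+\frac Mm\le\frac14,\tag{4.2}
$$

then Markov's inequality shows that, with probability at least $3/4$, the real execution makes too few calls for the counter to reach $m$. Hence, with probability at least $1/2$, the last variable $o_{J-1}$ is small at the output. By Lemma 4.2(c), the expected error is at least $J/2$ for some fixed choice of directions.

(ii) Put $q'=q/2700$ and $\chi=\sqrt{\mu/(432\sigma)}$, and choose

$$
J=\max\{1,\lfloor\min(q',\chi)\rfloor\},\quad n=\big\lfloor\sqrt{q'/J}\big\rfloor,\quad h=\lfloor\kappa^2/144\rfloor,\quad S=\lfloor2\log_2\max(1,\chi/J)\rfloor .
$$

If $n\ge2$, then $J\le q'/4$. This forces $\chi<2J$ and hence $S\le1$, as required in part (i).

Multiply $f$ by $4\varepsilon/J$, and rescale $x$ so that the strong convexity modulus becomes $\sigma$. The new instance has the following parameters.

- Its squared Lipschitz constant is at most $2700n^2J\sigma\varepsilon\le L^2$.
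- Its weak convexity modulus is zero if $J=1$, and at most $432\cdot2^SJ^2\sigma\le\mu$ otherwise.
- The radius $R_0$ becomes $\sqrt{256\varepsilon/(27\sigma)}\le R$.
- The condition number of $g$ is at most $12\sqrt h\le\kappa$.

After multiplying $g$ by a constant, the instance satisfies the assumptions with the given parameters. Under (4.2) its expected error would be at least $2\varepsilon$. Hence (4.2) fails.

Finally, $J\ge c\min(q,k)$, so $nJ\ge\frac12\sqrt{q'J}\ge cK^*$. We always have $m\ge Jhn^2\ge c\kappa^2q$. When $k/q$ exceeds an absolute constant, we also have $J\ge q'/2$ and $S\ge\log_2(k/q)$. Thus $m\ge cM^*$ in all cases. ∎

**Remark 5.** The offsets in $\underline Y_r$ follow the resisting functions of Nemirovski and Yudin [12]. Splitting a chain between two oracles is due to Arjevani and Shamir [1]. Flat regions and random rotations were used against randomized methods in [17, 18]. For $\mu=0$ our instance has no caps, and its projection bound, listed as open in [16], is close to the proximal lower bound of [18]. The dependence on $\mu$ comes from the caps and from the halving constraints $G_1,\dots,G_S$.

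Running the two algorithms with $\varepsilon/C$ in place of $\varepsilon$ gives the following characterization.

**Corollary 4.4.** *Take the parameters as in Theorem 4.1, with $\mu\le L^2/\varepsilon$ or $\mu\ge\sigma q^3$, and let $K\ge1$. Accuracy $\varepsilon$ is attainable if $K\ge CK^*$ or $M\ge CM^*$. It is unattainable if $K\le cK^*$ and $M\le cM^*$. For all other $\mu$, the same holds with $M\ge CM^*\ln q$ in the sufficient condition.*

*Proof.* In the first range, both $\ln(2+k^2/q)$ and $\ln(2+k/q)$ are of order one. In the second, both are of order $\ln k$. Between the ranges, $\ln(2+k^2/q)\le C\ln q$. ∎

**Remark 6.** Consider methods with one projection and $M$ constraint calls, with $\kappa$ fixed. For fixed $\mu$, their optimal error is of order $1/M$ as $M\to\infty$. For $\mu=\sigma M^3$ it is of order $\ln M/M$. A logarithmic factor like that of [20], which is removable for convex functions, is thus necessary in this class.

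If $\varepsilon$ and $M$ are fixed and $\mu\to\infty$, Theorem 4.1 forces $K\ge cq$. Without some control of the curvature of $f$ outside $\mathcal X$, no dimension-free method saves more than a constant factor in projections over the projected gradient method.

### 4.2. Reduction to non-strongly convex optimization

**Corollary 4.5.** *Replace Assumption 4 by convexity of $f$ on $\mathcal X$, and let $\varepsilon\le cLR$ and $\kappa\ge12$. Without constraint calls, the optimal number of projections is of order*

$$
\min\Big\{\frac{L^2R^2}{\varepsilon^2},\ \frac{LR}\varepsilon\Big(1+\frac{\mu R^2}\varepsilon\Big)^{1/4}\Big\}.
$$

*The lower bound persists if $c\kappa^2L^2R^2/\varepsilon^2$ constraint calls are allowed. If $\mu\le L^2/\varepsilon$, then one projection and $C\kappa^2L^2R^2/\varepsilon^2$ constraint calls suffice.*

*Proof.* For the upper bounds, add $\varepsilon\|x\|^2/(2R^2)$ to every $f^i$. This changes values on $\mathcal B$ by at most $\varepsilon/2$, keeps the Lipschitz constant below $3L$ near $\mathcal B$, and gives Assumption 4 with $\sigma=\varepsilon/R^2$. Apply Theorems 3.2 and 3.5. For the lower bound, apply Theorem 4.1 with $\sigma=16\varepsilon/R^2$. ∎

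## 5. Conclusion

Nonconvexity outside the feasible set affects the two ways of saving projections differently. Methods that use gradients of the constraint keep the rate $O(1/T)$ with one projection and, for fixed $\mu$, pay nothing asymptotically. Methods that rely on projections lose a polynomial factor: for convex programs the exponent rises from $1$ to $5/4$.

Three questions remain open. One is to close the logarithmic gap in $M$ for $L^2/\varepsilon<\mu<\sigma q^3$. Another is to remove the logarithms from the sample bound of Theorem 3.5. The third is to attain $K^*$ by a deterministic method when gradients are exact.

## Appendix A. Proofs of Lemmas 3.1, 3.3 and 3.4

*Proof of Lemma 3.1.* For $x\in\mathcal X$ we have $\langle\xi,y-x\rangle\ge g(y)$. Each step therefore decreases $\|y-x\|^2$ by at least $g(y)^2/L_g^2$. By (2.2) and the stopping rule, this decrease is at least $\kappa^{-2}\max\{\operatorname{dist}(y,\mathcal X)^2,r^2\}$. So the squared distance to $\mathcal X$ contracts by the factor $1-\kappa^{-2}$ until it is at most $r^2$, and at most $\kappa^2$ steps follow. At termination, (2.2) gives distance at most $r$. The displacement bound follows by taking $x=\Pi_{\mathcal X}y$. ∎

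*Proof of Lemma 3.3.* Let $u_s=\bar x+s(u-\bar x)$ and $\Delta=\|u-\bar x\|$. Weak convexity at the points $x^i$ and the Lipschitz bound give

$$
f(u_s)\ge f(\bar x)+s\langle\bar\xi,u-\bar x\rangle-\mu s^2\Delta^2-2Le-\mu e^2 .
$$

Assumption 4 gives $f(u_s)\le f(\bar x)+s(f(u)-f(\bar x))-\frac\sigma2s(1-s)\Delta^2$. Combine the two inequalities and divide by $s$. ∎

*Proof of Lemma 3.4.* Consensus takes convex combinations. Hence $x_t^i,v_t^i\in\mathcal B$, $\operatorname{dist}(x_t^i,\mathcal X)\le\zeta_t$ and $\operatorname{dist}(v_t^i,\mathcal X)\le r_t$. With (2.2), this gives the bound on $h_t^i$.

For $t\ge2$, the inputs to the restoration in step 1 are within $\zeta_{t-1}+\alpha_tr_t\le Cr_t/t$ of $\mathcal X$. For $t=1$ they are feasible. Put $b_t=(\operatorname{avg}\|h_t^i\|^2)^{1/2}$. Each component of $\mathcal M_{1/8}h_t$ has norm at most $2b_t$. So all inputs to the restoration in step 3 are within $r_t+2\beta_tb_t$ of $\mathcal X$, a quantity with second moment at most $Cr_t^2$. Lemma 3.1 and Jensen's inequality now bound the number of constraint calls.

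Let $D(y)=(\mathbf E\operatorname{dev}(y)^2)^{1/2}$, which is a seminorm. The displacement bound of Lemma 3.1 gives

$$
D(v_{t+1})\le\tfrac18D(v_t)+Cr_t .
$$

Since $r_t\le2r_{t+1}$, induction gives $D(v_t)\le Cr_t$. In the same way, Remark 2 gives, for each $i$,

$$
\big(\mathbf E\|x_t^i-\operatorname{avg}x_t\|^2\big)^{1/2}\le\vartheta_t\big(D(x_{t-1})+Cr_t/t\big)\le\tfrac18D(x_{t-1})+C\zeta_t .
$$

Since $\zeta_{t-1}\le4\zeta_t$, induction bounds the left side by $C\zeta_t$. We also have $\|\operatorname{avg}x_t-\bar x_t\|\le\zeta_t$, which proves the third estimate.

Consensus preserves means, so the displacement bound yields

$$\|\bar x_t-(1-\alpha_t)\bar x_{t-1}-\alpha_t\bar v_t\|\le Cr_t/t.$$

Dividing by $\alpha_t$ proves the last estimate. ∎

## Appendix B. Proofs of Lemmas 3.6 and 3.7

*Proof of Lemma 3.6.* Write $p=p(y)$. The first inequality holds because $\phi$ is $\lambda$-strongly convex on $\mathcal X$. In particular,

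$$
\tfrac\lambda2\|y-p\|^2\le\phi(y)-\phi(p)\le L\|y-p\|-\tfrac\lambda2\|y-p\|^2 .
$$

This shows that $p\in\mathcal Y$ and proves the case $j=0$.

Consider stage $j$, conditionally on $z_1$. On $\mathcal Y$, each $\phi^i$ is convex and $2L$-Lipschitz, and its samples have second moment at most $5L^2$. The optimality condition of a local update $u\mapsto u^+$ gives

$$
\langle\tilde\nabla\phi^i(u)+w_t^i+a(u^+-z_t),u^+-p\rangle\le\tfrac{an}2\big(\|u-p\|^2-\|u^+-p\|^2-\|u^+-u\|^2\big).
$$

Use convexity at $u$, the bound $\phi^i(u^+)\le\phi^i(u)+2L\|u^+-u\|$, and Young's inequality. This yields

$$
\mathbf E\big[\phi^i(u^+)-\phi^i(p)+\langle w_t^i+a(u^+-z_t),u^+-p\rangle\big]\le\tfrac{an}2\mathbf E\big[\|u-p\|^2-\|u^+-p\|^2\big]+\frac{9L^2}{an}.
$$

The expression on the left is convex in $u^+$. Sum over the $n^2$ updates, divide by $n$, apply Jensen's inequality for each $t$, and average over $i$:

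$$
\mathbf E\sum_{t=1}^n\big[\operatorname{avg}\phi^i(\hat u_t^i)-\phi(p)+Q_t\big]\le\tfrac a2\|z_1-p\|^2+\frac{9L^2}a,\tag{B.1}
$$

where $Q_t=\operatorname{avg}\langle w_t^i+a(\hat u_t^i-z_t),\hat u_t^i-p\rangle$. With $\bar w_t=\operatorname{avg}w_t^i$, the multiplier update gives

$$
\begin{aligned}
Q_t={}&\tfrac1a\operatorname{avg}\langle w_{t+1}^i,w_{t+1}^i-w_t^i\rangle+a\langle z_{t+1}-z_t,z_{t+1}-p\rangle\\
&+\langle\bar w_{t+1},z_{t+1}-p\rangle+\langle\bar w_{t+1}-\bar w_t,z_{t+1}-z_t\rangle .
\end{aligned}
$$

For every $t$, the vector $\bar w_t$ lies in the normal cone of $\mathcal X$ at $z_t$. The last two terms are therefore nonnegative, and

$$
\sum_tQ_t\ge\tfrac1{2a}\operatorname{avg}\|w_{n+1}^i\|^2-\tfrac a2\|z_1-p\|^2.\tag{B.2}
$$

The point $\tilde u^i=\frac1n\sum_t\hat u_t^i$ lies in $\mathcal Y$, and $\tilde u^i-p_j=w_{n+1}^i/(an)$. Since $\lambda/(an)=16/n^2\le1/4$,

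$$
n\big(\phi^i(p_j)-\phi^i(\tilde u^i)\big)\le\frac{2L\|w_{n+1}^i\|}a+\frac{\|w_{n+1}^i\|^2}{8a}\le\frac{\|w_{n+1}^i\|^2}{2a}+\frac{3L^2}a .
$$

Together with (B.1), (B.2) and convexity, this gives

$$n\,\mathbf E[\phi(p_j)-\phi(p)]\le a\|z_1-p\|^2+12L^2/a.$$

Writing $\Delta_j=\mathbf E\phi(p_j)-\phi(p)$, we obtain $\Delta_j\le\Delta_{j-1}/8+12L^2/(\lambda4^j)$. By induction, $\Delta_j\le24L^2/(\lambda4^j)$. ∎

*Proof of Lemma 3.7.* Put $s^2=L^2/(\lambda^24^b)$. By telescoping, $\mathbf E\hat p_b=\mathbf Ep_{b+\ell}$. Lemma 3.6 then gives $\|\mathbf Ee\|^2\le Cs^24^{-\ell}\le Cs^2\gamma$. It also gives $\mathbf E\|p_b-p\|^2\le Cs^2$ and

$$
\mathbf E\|\hat p_b-p_b\|^2=\sum_{i=1}^\ell\frac{4^i}{i^2}\mathbf E\|p_{b+i}-p_{b+i-1}\|^2\le Cs^2\sum_{i\ge1}i^{-2}.
$$

Stage $j$ uses $2^{j+2}$ projections and $4^{j+2}$ samples per node. The costs follow from $\mathbf E2^I\le C$ and $\mathbf E4^I\le C\ell^3$. ∎

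## Appendix C. Proofs of Lemmas 4.2 and 4.3

*Proof of Lemma 4.2.* In this paragraph, the constants in $O(\theta)$ may depend on $n,h,S$. On $\mathcal X$, every component of $G$ is at most $\theta$. Since $\underline Y_n\le v_n+2nh\theta$, the bound on $G_0$ gives $\sum_{r=1}^n(u_r-v_r)\le t+O(\theta)$. Hence

$$
z-w_0=\sum_{r=0}^n(v_r-u_{r+1})+\sum_{r=1}^n(u_r-v_r)\le A+O(\theta).
$$

The bounds on the other $G_s$ give $w_{s-1}\le2w_s+O(\theta)$. We can thus fix $\theta$ so that

$$
z_j-A_j\le2^So_j+\tfrac18\qquad\text{on }\mathcal X,\text{ for every }j.\tag{C.1}
$$

(a) Suppose that $F=\Gamma_j$ at some point, and let $\delta$ be the distance in the definition of $\Gamma_j$. Comparison with $A_j-z_j-j$ gives

$$\omega-\delta^2/\omega\ge-z_j\ge-\omega-\delta,$$

so $\delta\le2\omega$. Consequently $\|\nabla\Gamma_j\|\le4$ and $|o_{j-1}|\le3\omega$ at that point. If the point were feasible, (C.1) would give

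$$A_{j-1}-z_{j-1}-(j-1)\ge\tfrac12-j>\Gamma_j,$$

a contradiction. On $\mathcal X$, therefore, $F=\max_j(A_j-z_j-j)$. This function is convex, and $H$ supplies the strong convexity.

Subgradients of $A_j-z_j$ have squared norm at most $3n^2+2$. Hence $F$ is $4n$-Lipschitz, while $H$ is $1$-Lipschitz. Each cap has a $(2/\omega)$-Lipschitz gradient, because its two variables have scale one. Taking maxima preserves weak convexity. If $J=1$, there are no caps.

(b) The components of $G$ are nonnegative and convex, and they vanish at $0$. So $g$ is convex and $g(0)<0$.

An affine piece of $nG_0$ has squared gradient norm at most $3n^2+n^2h\le4n^2h$. The map $(G_1,\dots,G_S)$ is $(\frac12+\sqrt h)$-Lipschitz and uses none of the variables of $G_0$. Different blocks use orthogonal directions. Thus $G$ is $2\sqrt h$-Lipschitz, which gives $L_g$.

Any point can be moved into $\{G=0\}$ as follows. In each block, raise $t$ by $nG_0$, and raise every wire of $Y_{n+s}$ by $b_s=G_s+b_{s-1}/2$, where $b_0=0$. The squared displacement in the block is at most

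$$G_0^2+2\sum_{s\ge1}b_s^2\le G_0^2+8\sum_{s\ge1}G_s^2 .$$

Hence $\operatorname{dist}(x,\{G=0\})\le3\|G(x)\|$.

Now let $g(x)=0$. Project $x$ onto the convex set $\{G=0\}$, which contains the origin. This moves $x$ by at most $\theta$ and does not increase its norm. Then shrink the result to norm at most $R_0-\theta$. We obtain a point $x'$ with $\|x-x'\|\le2\theta$ and $g(x')=-\theta$. Every $\xi\in\partial g(x)$ therefore satisfies $\theta\le2\theta\|\xi\|$.

(c) In every block, set $t=0$ and give the wires of $Y_{n+s}$ the value $3J2^{-s}$ for $1\le s\le S$. Give all other variables the value $3J$. The corresponding point in the span of the directions has $G=0$, $A_j=0$ for all $j$, and squared norm at most $6J(3J)^2=54J^3$. It is feasible, with $F=-3J$ and $H\le J$. So $f^*\le-2J$.

If $x\in\mathcal X$ and $|o_{J-1}|\le\theta$, then (C.1) gives $f(x)\ge A_{J-1}-z_{J-1}-(J-1)\ge-J$. ∎

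*Proof of Lemma 4.3.* We use three observations.

1. If the wires of $Y_r$ from position $s$ onward are small, the offsets ensure that the minimum in $\underline Y_r$ is attained at a position at most $s$. If all its wires are small, then $\underline Y_r>\theta$.
2. For $2\le r\le n$, we have $P_r-P_{r-1}\le u_r-\underline Y_r$. Thus $P_r<P_{r-1}$ whenever $u_r$ and all wires of $Y_r$ are small.
3. A component of $G$ vanishes if all its variables are small. This follows from observations 1 and 2.

(a) Let wire $p+1$ belong to $Y_r$ in block $j$. No wire lies strictly between $v_i$ and $u_{i+1}$. So each term of $A_j$ either involves only variables preceding wire $p+1$, or involves only small variables and vanishes. Earlier blocks, and the caps $\Gamma_i$ with $i\le j$, involve only preceding variables.

For $i>j$, all variables of block $i$ are small, and so is $o_{i-1}$. Therefore $A_i=0$ and

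$$\Gamma_i=\omega-i\ge A_i-z_i-i .$$

These blocks contribute only constants to the maximum, which proves the claim for $F$.

For $G$, observation 1 removes the later wires of $Y_r$. Observation 2 removes the pieces $P_{r'}$ with $r'>r$, and observation 3 removes all later components.

(b) Suppose first that the run is not one of $Y_1,\dots,Y_{n-1}$. Then each component of $G$ involves either only variables up to wire $\bar p$ or only later ones. Components of the second kind are nonnegative and vanish on small values, so the claim follows.

If the run is $Y_r$ with $r<n$, the only component involving variables of both kinds is $G_0$ of the same block. When the later variables are small, observation 2 shows that it equals $\frac1n[\max_{r'\le r}P_{r'}-t-\theta]_+$. This expression does not involve the later variables and never exceeds $G_0$. ∎
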